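# Approximation Guarantees for Agglomerative Bregman Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper compares every level of the agglomerative Bregman hierarchy with the best clustering of the same size. For smooth, strongly convex generators on a compact domain, the algorithm is a constant-factor approximation in dimensions up to three. In any fixed dimension its ratio at $k$ clusters is $O(k^a)$ for every $a>\log_2(3/2)$, and no exponent below $\log_2(3/2)$ works in all fixed dimensions. Polynomial growth already occurs in dimension 14. Apart from the one-dimensional Euclidean case, these results are new even for Ward's method.

## 1. Introduction

Let $X$ consist of $m$ points, and let $\phi$ assign a cost to each cluster. Greedy agglomeration builds partitions $\mathcal A_m,\dots,\mathcal A_1$ of $X$.

1. The partition $\mathcal A_m$ consists of singletons.
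2. To obtain $\mathcal A_{j-1}$ from $\mathcal A_j$, join two cells $A,B$ that minimize
$$\Delta(A,B):=\phi(A\cup B)-\phi(A)-\phi(B),$$
breaking ties arbitrarily.

With the $k$-means cost, this is the method of Ward (1963). With a Bregman cost, it is the algorithm of Telgarsky & Dasgupta (2012). The question here is how far $\mathcal A_k$ can be from an optimal partition into $k$ cells.

### 1.1. Greedy merging

Telgarsky & Dasgupta (2012, Proposition 3.8 and Theorem 4.9) express $\Delta$ through cluster means, and show that for an exponential family it is the log-likelihood lost in the merge. Each step is therefore the best single step. Two obstacles separate this fact from a guarantee for the hierarchy.

**Compounding errors.** A merge across two optimal clusters can produce a mean far from every optimal center. Later merges then become more expensive, and the effect can repeat. Großwendt, Röglin & Schmidt (2019) use this to give Ward's method a ratio of $\Omega((3/2)^d)$ in $\mathbb R^d$, with $k=2^d$.

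**Lack of order.** The same authors prove a constant ratio on the line, where clusters are intervals. In higher dimensions, their upper bounds require a well-separated optimum. Their results do not decide whether the ratio is bounded in any fixed dimension $d\ge2$.

### 1.2. Contribution

The main result, Theorem 2.2, makes no separation or balance assumption. For the Bregman costs defined in Section 2, the worst-case ratio at $k$ clusters behaves as follows.

| Dimension | Ratio |
|---|---|
| $d\le3$ | $O(1)$ |
| any fixed $d$ | $O(k^{\log_2(3/2)+\epsilon})$ |
| any fixed $d$, when the algorithm may keep $\lceil(1+\epsilon)k\rceil$ clusters | $O(1)$ |
| any fixed $d\ge14$ | $\Omega(k^{\log_2(4/3)})$ |
| any fixed $d\ge d_0(\epsilon)$ | $\Omega(k^{\log_2(3/2)-\epsilon})$ |

The lower bounds are for $k$ a power of two. Boundedness for $4\le d\le13$ is not settled here, and no attempt is made to optimize constants.

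Section 3 translates the theorem into a likelihood guarantee. Section 4 relates the greedy run to an optimal partition, Section 5 derives the upper bounds, and Section 6 gives the lower bounds. Proofs are collected in the appendices.

### 1.3. Related work

The Bregman cluster cost is due to Banerjee et al. (2005), and its agglomerative form was also studied by Merugu (2006). The closest work is that of Großwendt et al. (2019). Section 6 adapts their construction from light and heavy points. They use a new coordinate in each round of merges, whereas the construction here reuses coordinates indefinitely.

Kartowsky & Tal (2017) bound the mutual information lost by greedy merging. Their bound has the optimal worst-case order, but is not relative to the optimum of the given instance. Plaxton (2006) and Lin et al. (2010) obtain constant-factor hierarchies with other algorithms.

Several tools have earlier sources. Packing arguments were applied to complete linkage by Ackermann et al. (2014), and to Ward clusters of comparable size by Bateni et al. (2025). The exponent $\log_23$ also occurs in analyses of complete linkage (Dasgupta & Laber, 2024), through a recursion like the one in Lemma 5.2. The overlap statistic in Lemma 4.1 is a form of the $\chi^2$ distance between partitions (see Meilă, 2012). The appendices also use Stechkin's estimate from nonlinear approximation (see DeVore, 1998), the usual level-set proof of Carleson embedding, and a standard count of nested nets (see Har-Peled & Mendel, 2006).

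### 1.4. Notation

Data points may coincide, and are counted with multiplicity. The mean of a cluster $A$ is $\tau(A)$, and $\operatorname{avg}_A$ is the average over $A$. The Euclidean norm is $\|\cdot\|$. For a function $g$ on $X$, put $\|g\|_X^2:=\sum_{x\in X}g(x)^2$.

The cost $\phi(\mathcal P)$ of a partition is the sum of the costs of its cells, and $\mathrm{OPT}_k$ is the least cost of a partition into $k$ cells.

Constants $C,C_0,\dots$ may depend on the generator $f$, its domain $K$, and auxiliary parameters. They never depend on the data, the number of clusters, the tie-breaking, or the threshold $t$ of Section 4. The value of $C$ may change between occurrences.

## 2. Cluster model

**Definition 2.1.** Let $K\subset\mathbb R^d$ be compact and convex, with nonempty interior. A function $f$ is *admissible* on $K$ if it is twice continuously differentiable near $K$, with positive definite Hessian on $K$. Its divergence and cluster cost are
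$$\mathsf B_f(x,y):=f(x)-f(y)-\langle\nabla f(y),x-y\rangle,$$
$$\phi(A):=\sum_{x\in A}\mathsf B_f(x,\tau(A))=\sum_{x\in A}f(x)-|A|f(\tau(A)).\qquad\Diamond$$

**Theorem 2.2.** *Let $f$ be admissible on $K\subset\mathbb R^d$.*

1. *If $d\le3$, there is $C=C(f,K)$ such that, for all data in $K$ and all $1\le k\le m$,*
$$\phi(\mathcal A_k)\le C\,\mathrm{OPT}_k.$$
2. *For every $d$ and every $a>\log_2(3/2)$, there is $C=C(f,K,a)$ such that, for all data in $K$ and all $1\le k\le j\le m$,*
$$\phi(\mathcal A_j)\le C\Big(\frac{j}{j-k+1}\Big)^{a}\mathrm{OPT}_k.$$
3. *Suppose either that $a=\log_2(4/3)$ and $d\ge14$, or that $0<a<\log_2(3/2)$ and $d\ge d_0(a)$. There is $c_0>0$ such that, for every $k=2^h$ with $h\ge1$, some data in $K$ satisfy*
$$\phi(\mathcal A_j)\ge c_0\Big(\frac{j}{j-k+1}\Big)^{a}\mathrm{OPT}_k>0\qquad(k\le j\le 3k/2)$$
*under every tie-breaking rule.*

**Example 2.3** (Ward's method). For $f=\|\cdot\|^2$, rescaling the data changes neither the run nor the ratio, so $K$ may be taken to be the unit ball. The theorem then covers all finite data in $\mathbb R^d$, with constants depending only on $d$ and $a$. In particular, one absolute constant bounds Ward's ratio in the plane and in $\mathbb R^3$. ◊

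**Remark 2.4.** Convexity alone is not enough. Take $f(x)=\max\{0,|x|-1\}$, the second formula for $\phi$, and the data $-2,-1,1,2$. Then $\mathrm{OPT}_2=0$. The algorithm may first join $-1$ and $1$ at no cost, after which $\phi(\mathcal A_2)=1$. ◊

Multiplying $f$ by a positive constant is harmless. Assume from now on that $2I\preceq\nabla^2f\preceq2\Lambda I$ on $K$, so that
$$\|x-y\|^2\le\mathsf B_f(x,y)\le\Lambda\|x-y\|^2 .$$
Expanding the definitions gives the familiar identities
$$\sum_{x\in A}\mathsf B_f(x,y)=\phi(A)+|A|\,\mathsf B_f(\tau(A),y),$$
$$\Delta(A,B)=|A|\,\mathsf B_f(\tau(A),\tau(A\cup B))+|B|\,\mathsf B_f(\tau(B),\tau(A\cup B)).$$
Applying the first to $A$ and to $A\cup B$, with $y=\tau(B)$, gives
$$\Delta(A,B)\le|A|\,\mathsf B_f(\tau(A),\tau(B)).\tag{1}$$
The second gives
$$\Delta_{\rm w}(A,B)\le\Delta(A,B)\le\Lambda\Delta_{\rm w}(A,B),\qquad \Delta_{\rm w}(A,B):=\frac{|A||B|}{|A|+|B|}\|\tau(A)-\tau(B)\|^2.\tag{2}$$

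## 3. Exponential families

Consider densities $p_\theta(x)=\exp(\langle\tau(x),\theta\rangle-\psi(\theta))$, where $\operatorname{dom}\psi$ is nonempty and open. Identify each observation with its statistic $\tau(x)$. The maximized log-likelihood of a partition is
$$\mathcal L(\mathcal P):=\sum_{A\in\mathcal P}\sup_\theta\sum_{x\in A}\ln p_\theta(x)=\sum_{A\in\mathcal P}|A|\,\psi^*(\tau(A)),$$
where $\psi^*$ is the convex conjugate. For $f=\psi^*$, it follows that $\phi(\mathcal P)=\mathcal L(\mathcal A_m)-\mathcal L(\mathcal P)$.

In a minimal representation, $\psi^*$ is smooth with positive definite Hessian on the interior of its domain (Brown, 1986, Chapters 2 and 3). An overcomplete representation reduces to a minimal one by taking coordinates on the affine hull of $\operatorname{dom}\psi^*$. Let $d\ge1$ be the dimension of that hull. Theorem 2.2 now extends the one-step likelihood identity of Telgarsky & Dasgupta to a comparison with the global optimum.

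**Corollary 3.1.** *Fix a compact convex $d$-dimensional set $K$ in the relative interior of $\operatorname{dom}\psi^*$. For all data with statistics in $K$, and all $k$,*
$$\mathcal L(\mathcal A_m)-\mathcal L(\mathcal A_k)\le Ck^a\Big(\mathcal L(\mathcal A_m)-\max_{|\mathcal P|=k}\mathcal L(\mathcal P)\Big).$$
*Here $a=0$ is allowed when $d\le3$, and any $a>\log_2(3/2)$ is allowed for every $d$.*

**Example 3.2** (Smoothing). Telgarsky & Dasgupta (2012, Theorem 5.2) replace a statistic $\tau$ by $(1-\alpha)\tau+\alpha z$, where $0<\alpha<1$ and $z$ is a relative interior point. This sends any bounded subset of the closure of $\operatorname{dom}\psi^*$ into a compact subset of the relative interior.

The smoothed cost therefore has a constant ratio for multinomials on at most four symbols, and for Poisson or univariate Gaussian clusters with observations in a fixed bounded range. The Gaussian variance may be unknown. The constant depends on $\alpha$, $z$ and the range. ◊

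## 4. Anchors

Throughout the proofs of the upper bounds, fix $k\le j$ and an optimal partition $\mathcal O$ into $k$ cells. Write $\mathrm{OPT}=\mathrm{OPT}_k$.

The *impurity* of $O\in\mathcal O$ in a partition $\mathcal P$ is
$$\pi_O(\mathcal P):=\sum_{A\in\mathcal P}\frac{|A\cap O|}{|O|}\cdot\frac{|A\setminus O|}{|A|}=1-\sum_{A\in\mathcal P}\frac{|A\cap O|^2}{|A||O|}.$$
By Cauchy–Schwarz, refining $\mathcal P$ cannot increase it.

**Lemma 4.1.** *If every two cells of $\mathcal P$ have merge cost at least $s\ge0$, then*
$$s\Big(|\mathcal P|-k+\sum_{O\in\mathcal O}\pi_O(\mathcal P)\Big)\le2\Lambda\big(\phi(\mathcal P)+\mathrm{OPT}\big).$$

Assume $\phi(\mathcal A_j)>0$, since otherwise there is nothing to prove. Let $T>0$ be the largest merge cost paid in reaching $\mathcal A_j$, and let $\mathcal P^*$ be the partition just before the first merge of that cost. Set
$$G^*:=\phi(\mathcal A_j)+\mathrm{OPT},\qquad n:=\min\{k,G^*/T\}\ge1.$$

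Merge costs are not assumed to increase along the run, so thresholds are defined by first passage.

**Definition 4.2.** For $0<t<T$, let $\mathcal P_t$ be the first partition in the run whose pairwise merge costs all exceed $t$. It refines $\mathcal P^*$. Put
$$S(t):=\phi(\mathcal P_t),\qquad G(t):=S(t)+\mathrm{OPT}.$$
Let $\mathcal F_t$ be the forest of all clusters that appear up to and including $\mathcal P_t$. Each of its merges costs at most $t$. The two clusters joined by a merge are its *children*.

For $B\in\mathcal F_t\setminus\mathcal P_t$, let $t_B$ be the cost of the merge that consumes $B$. For $B\in\mathcal P_t$, let $t_B=t$. The *radius* of $B$ is $r_B:=\sqrt{t_B/|B|}$. ◊

**Lemma 4.3.** *One has $\mathrm{OPT}>0$ and $T\le2\Lambda G^*/(j-k+1)$. Moreover, for every $\epsilon>0$ there is a constant $M_\epsilon>1$ such that*
$$nt\le G^*t/T\le\epsilon\,G(t)\qquad\text{whenever }0<t\le T/M_\epsilon.$$

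Now select one point, called an *anchor*, from each optimal cluster. A cluster of $\mathcal F_t$ is *free* if it contains no anchor. A free cluster can always be joined to the cluster holding any given anchor, and this limits its radius. The next result chooses the anchors so that the resulting error term is small.

**Proposition 4.4.** *Let $\kappa>1$ and $\epsilon>0$. There is $C=C(\kappa,\epsilon)$ such that, for each $0<t<T$, one can choose anchors and a function $\ell:X\to[0,\infty)$ with the following properties.*

- *(a) If $B$ is free and $x\in B$, then $r_B^2\le\kappa\,\mathsf B_f(x,\tau(B))+\ell(x)^2$.*
- *(b) $\|\ell\|_X^2\le\epsilon S(t)+C(\mathrm{OPT}+nt)$.*
- *(c) At most $Cn$ merges of $\mathcal F_t$ have no free child.*

## 5. Upper bounds

Two exponents govern the argument. Up to the error $\ell$, a merge of free clusters costs no more than either child has already cost. Doubling the number of pieces can therefore at most triple the cost, which gives the exponent $\log_32$. Packing in $\mathbb R^d$ gives the exponent $d/(d+2)$. Errors cannot keep compounding if
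$$\frac d{d+2}<\log_32=0.6309\ldots,$$
and this inequality holds exactly when $d\le3$. The following lemmas make the comparison precise.

Fix $0<t<T$. Let $Z(x)$ be the distance from $x$ to the mean of its cell in $\mathcal P_t$, so that $\|Z\|_X^2\le S(t)$. For $g\ge0$ and $1\le q<2$, define
$$\mathcal M_qg(x):=\max_{x\in B\in\mathcal F_t}\big(\operatorname{avg}_Bg^q\big)^{1/q}.$$
Singletons belong to $\mathcal F_t$, so $g\le\mathcal M_qg$. The partitions in the run are nested, so Doob's maximal inequality in $L^{2/q}$ gives
$$\|\mathcal M_qg\|_X\le\Big(\frac2{2-q}\Big)^{1/q}\|g\|_X.\tag{3}$$

**Definition 5.1.** Let $1\le p\le2$. For a merge $e$ of $\mathcal F_t$, let $w_e$ and $r_e$ be the size and radius of a child of smaller size. The merge has cost $\Delta_e=w_er_e^2$ and *weight* $v_e:=w_er_e^p$.

Write $e\subseteq A$ if the cluster created by $e$ is contained in $A$, and put $v(A):=\sum_{e\subseteq A}v_e$. ◊

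For $p=2$, one has $v(A)=\phi(A)$. Taking $p$ slightly below $2$ discounts small, distant pieces of a cluster.

**Lemma 5.2** (Growth). *Take anchors and $\ell$ from Proposition 4.4, and set*
$$\kappa':=\kappa(4\Lambda)^{2-p},\qquad\beta:=\frac1{\log_2(2+\kappa')},\qquad V(B):=v(B)+\sum_{x\in B}\ell(x)^p.$$
*Every free $B$ satisfies $|B|r_B^p\le\kappa'V(B)$. If a free $B$ was formed from $B_1$ and $B_2$, then $V(B)^\beta\le V(B_1)^\beta+V(B_2)^\beta$.*

**Lemma 5.3** (Sparsity). *Let $1\le p<q<2$ and $\frac qp\cdot\frac d{d+q}<\gamma<1$. Let $x\in A\in\mathcal F_t$, and let $N\ge1$ be an integer. After the $N-1$ largest weights are deleted from $v(A)$, the remaining sum is at most*
$$C(p,q,\gamma)\,N^{1-1/\gamma}\,|A|\,\big(\mathcal M_qZ(x)\big)^p.$$

**Lemma 5.4** (Embedding). *Let $1\le p<2$. Suppose $H\ge0$ satisfies $r_A\le H(x)$ and $v(A)\le|A|H(x)^p$ whenever $A$ is free and $x\in A$. Then the merges of $\mathcal F_t$ with a free child have total cost at most $3\|H\|_X^2$.*

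These lemmas lead to three estimates.

**Proposition 5.5.** *If $d\le3$, then $G(t)\le C(\mathrm{OPT}+nt)$ for $0<t<T$.*

**Proposition 5.6.** *In every dimension, $G(t)\le C(\mathrm{OPT}+kt)$ for $0<t<T$.*

**Proposition 5.7.** *In every dimension, for each $b>1-\log_32$ there are constants $M,M'>1$ and $C$ such that*
$$G(t)\le M^b\,G(t/M)+C\,\mathrm{OPT}\qquad(0<t\le T/M').$$

*Proof of Theorem 2.2, parts 1 and 2.* Suppose $d\le3$. Choose $\epsilon$ so that Lemma 4.3 bounds the term $Cnt$ of Proposition 5.5 by $G(t)/2$ at $t=T/M_\epsilon$. Then $G(t)\le2C\,\mathrm{OPT}$. The same lemma gives $G^*\le\epsilon M_\epsilon G(t)$, which proves part 1.

For part 2, put $b=a/(1+a)$, so that $1-\log_32<b<1$. Take $M,M'$ from Proposition 5.7. Enlarge $M'$ so that Lemma 4.3 gives $G^*\le M'G(t_0)$ at $t_0=T/M'$.

Let $i\ge0$ be least with $t_0M^{-i}\le\mathrm{OPT}/k$. Iterating Proposition 5.7 and then applying Proposition 5.6 gives
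$$G^*\le CM^{ib}\,G(t_0M^{-i})\le C\Big(1+\frac{kT}{\mathrm{OPT}}\Big)^b\mathrm{OPT}.$$
Write $\xi=G^*/\mathrm{OPT}\ge1$. The bound on $T$ in Lemma 4.3 yields
$$\xi\le C\Big(\frac{j\,\xi}{j-k+1}\Big)^b.$$
Since $b/(1-b)=a$, part 2 follows. □

## 6. Lower bounds

The construction places a heavy site near each light point. The light points merge along a binary tree whose means stay far from all heavy sites.

**Definition 6.1.** Fix $\lambda>1$ and integers $h,N\ge1$. For $l\in\mathbb Z$, let $\mathbf e_l$ be the standard basis vector of $\mathbb R^d$ indexed by $l$ modulo $d$. For each $\sigma\in\{\pm1\}^h$, place one *light point* at $x_\sigma$ and $N$ points at the *heavy site* $y_\sigma$, where
$$x_\sigma:=\sum_{l=1}^h\sigma_l\lambda^l\mathbf e_l,\qquad y_\sigma:=x_\sigma+\sum_{l\le0}\lambda^l\mathbf e_l.$$
For $0\le i\le h$, a *block of level $i$* consists of the $2^i$ light points with prescribed $\sigma_{i+1},\dots,\sigma_h$. Two blocks of level $i$ are *siblings* if their union is a block of level $i+1$. ◊

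**Proposition 6.2.** *Suppose $z:=\lambda^{-d}$ satisfies*
$$z\le\frac13,\qquad\frac{(1+z)(1-2z)^2}{1-z}>2(\lambda^2-1).\tag{4}$$
*For sufficiently large $N$, Ward's method first collects the points at each heavy site. It then runs rounds $i=0,\dots,h-1$, where round $i$ joins all sibling pairs of level $i$. Throughout round $i$, each such pair costs $s_i:=2^{i+1}\lambda^{2i+2}$, and every other available pair costs strictly more.*

Round $i$ costs $2^h\lambda^{2i+2}$ in total, whereas joining each light point to its own heavy site costs $O(2^h)$. Because the comparisons are strict, a small copy of the construction works for any admissible generator. Appendix D gives the details.

## A. Packing

Fix $0<t<T$. A ball of radius $R$ in $\mathbb R^d$ contains at most $(1+2R/\delta)^d$ points with pairwise distances at least $\delta$. The first lemma makes this volume bound applicable to clusters that are not present at the same moment.

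**Lemma A.1.** *Suppose every member of $\mathcal B\subseteq\mathcal F_t$ satisfies $t_B\ge s>0$ and $|B|\le w$. Then $\bigcup\mathcal B$ is partitioned by clusters of $\mathcal F_t$ of size at most $w$ whose means are pairwise at distance at least $\sqrt{2s/(\Lambda w)}$.*

*Proof.* Each $B\in\mathcal F_t$ belongs to a partition $\mathcal P(B)$ in the run whose pairwise merge costs are at least $t_B$. This is the partition just before $B$ is consumed, or $\mathcal P_t$ if $B\in\mathcal P_t$.

The earliest $\mathcal P(B)$ with $B\in\mathcal B$ refines all the others, so every member of $\mathcal B$ is a union of its cells. These cells have size at most $w$. By (2), any two of them satisfy $s\le\Lambda(w/2)\|\tau(A)-\tau(A')\|^2$. □

Put $r^*(x):=\max\{r_B:x\in B\in\mathcal F_t\}$.

**Lemma A.2.** *Let $R,L>0$ and $z\in\mathbb R^d$. At most $C(L)\,t/R^2$ points $x$ satisfy both of the following:*

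- *$r^*(x)\ge R$;*
- *every cluster of $\mathcal F_t$ containing $x$ has its mean within $LR$ of $z$.*

*Proof.* For $s=2^{-i}t$ with $i\ge0$, consider the clusters with $r_B\ge R$ and $s\le t_B<2s$. Their sizes are at most $2s/R^2$. Lemma A.1 partitions their union into clusters of at most this size, with means separated by $R/\sqrt\Lambda$.

At most $(1+2L\sqrt\Lambda)^d$ of these pieces contain a point with the second property. Summing over $i$ gives the bound $4(1+2L\sqrt\Lambda)^d\,t/R^2$. □

*Proof of Lemma 5.3.* Let $z$ be the mean of the cell of $\mathcal P_t$ containing $A$, and put
$$U:=\sum_{y\in A}\|y-z\|^q\le|A|\big(\mathcal M_qZ(x)\big)^q.$$
If $U=0$, all weights in $A$ vanish, so assume $U>0$.

Group the merges $e\subseteq A$ of positive cost into classes
$$w\le w_e<2w,\qquad R\le r_e<2R,$$
where $w$ and $R$ are integer powers of two and $1\le w\le|A|$. The main step is to show that a class with $\nu\ge1$ members satisfies
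$$\nu w\,(R\nu^{1/d})^q\le CU.\tag{5}$$

Suppose first that $\nu<4\cdot2^d$, and take any merge in the class. By (2), its children have means at distance at least $R/\sqrt\Lambda$. One of these means is at least $R/(2\sqrt\Lambda)$ from $z$, and that child has at least $w$ points. Jensen's inequality gives (5).

Suppose next that $\nu\ge4\cdot2^d$. The smaller children of the merges in the class are disjoint, because a cluster strictly containing one of them has size at least $2w$. Their union has at least $\nu w$ points. Lemma A.1, with $s=wR^2$, partitions it into pieces of size at most $2w$ with means separated by $R/\sqrt\Lambda$.

At most $\nu/4$ of these means lie within $R(\nu/4)^{1/d}/(4\sqrt\Lambda)$ of $z$. The other pieces contain at least $\nu w/2$ points, and Jensen's inequality again gives (5).

Write $\zeta=wR^q/U$. By (5), a nonempty class has $\zeta\le C$ and $\nu\le C\zeta^{-d/(d+q)}$. Each of its weights is at most $8wR^p=8w^{1-p/q}(\zeta U)^{p/q}$. Hence
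$$\sum_{e\subseteq A}v_e^\gamma\le CU^{\gamma p/q}\sum_{w\le|A|}w^{\gamma(1-p/q)}\sum_{\zeta\le C}\zeta^{\gamma p/q-d/(d+q)}\le C\big(U^{p/q}|A|^{1-p/q}\big)^\gamma.$$
Here both sums run over geometric progressions, and both exponents are positive.

Finally, let $E=(\sum_{e\subseteq A}v_e^\gamma)^{1/\gamma}$, so that $E\le C|A|(\mathcal M_qZ(x))^p$. Each weight outside the $N-1$ largest is at most $N^{-1/\gamma}E$. Their sum is therefore at most $(N^{-1/\gamma}E)^{1-\gamma}E^\gamma=N^{1-1/\gamma}E$. □

## B. Proofs for Section 4

For $x\in O\in\mathcal O$, write $c(x):=\tau(O)$ and $u(x):=\|x-c(x)\|$. Thus $\|u\|_X^2\le\mathrm{OPT}$.

*Proof of Lemma 4.1.* By (2), distinct cells $A,B$ satisfy
$$\|\tau(A)-\tau(B)\|^2\ge\frac s\Lambda\Big(\frac1{|A|}+\frac1{|B|}\Big).$$
A second moment is at least the corresponding variance. Therefore, for each $O$,
$$\begin{aligned}\sum_A|A\cap O|\,\|\tau(A)-\tau(O)\|^2&\ge\frac1{2|O|}\sum_{A\ne B}|A\cap O||B\cap O|\,\|\tau(A)-\tau(B)\|^2\\&\ge\frac s\Lambda\sum_A\frac{|A\cap O|}{|A|}\Big(1-\frac{|A\cap O|}{|O|}\Big).\end{aligned}$$
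Sum over $O$. The right side becomes $(s/\Lambda)(|\mathcal P|-k+\sum_O\pi_O(\mathcal P))$. The left side becomes $\sum_A\sum_{x\in A}\|\tau(A)-c(x)\|^2$, which is at most $2\phi(\mathcal P)+2\,\mathrm{OPT}$. □

*Proof of Lemma 4.3.* By Lemma 4.1, a greedy merge from $k+i$ cells, with $i\ge1$, multiplies $\phi+\mathrm{OPT}$ by at most $1+2\Lambda/i$. This quantity starts at $\mathrm{OPT}$ and ends at $G^*>0$, so $\mathrm{OPT}>0$. Applying Lemma 4.1 to $\mathcal P^*$, which has at least $j+1$ cells, gives the bound on $T$.

For $0<t<T$, write $|\mathcal P_t|=k+i_0$. Then $1\le i_0\le2\Lambda G(t)/t$. Fix $0<\delta<1$, and follow the run from $\mathcal P_t$ to $\mathcal A_j$.

The merges with $i>\delta i_0$ multiply $\phi+\mathrm{OPT}$ by at most
$$\exp\Big(2\Lambda\sum_{\delta i_0<i\le i_0}\frac1i\Big)\le(3/\delta)^{2\Lambda}.$$
At most $\delta i_0$ merges remain, and each costs at most $T$. Thus
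$$\frac{G^*t}T\le\Big((3/\delta)^{2\Lambda}\frac tT+2\Lambda\delta\Big)G(t).$$
Choose $\delta$ small, and then $M_\epsilon$ large. □

*Proof of Proposition 4.4.* Put
$$Y(x):=\max_{x\in B\in\mathcal F_t}\|\tau(B)-c(x)\|.$$
If $x$ and $y$ share a cluster of $\mathcal F_t$, then $\|y-c(x)\|\le Z(y)+Z(x)+u(x)$. Consequently, for $x\in B\in\mathcal F_t$ and $1\le q<2$,
$$\big(\operatorname{avg}_{y\in B}\|y-c(x)\|^q\big)^{1/q}\le2\mathcal M_qZ(x)+u(x),\qquad Y(x)\le2\mathcal M_qZ(x)+u(x).\tag{6}$$
For the rest of this proof, write $\mathcal M=\mathcal M_{3/2}$, and let $0<\eta\le1/2$ be a parameter.

**Choice of anchors.** Call $x\in O$ *pure* if every $B\in\mathcal F_t$ containing $x$ satisfies $|B\setminus O|\le\eta^3|B|$. Call $O$ *intact* if at least half its points are pure.

If $O$ is intact, choose as its anchor a pure point with least $Y$. Otherwise, choose a point of $O$ with least $Y$. Let $D_O$ be the value of $Y$ at the anchor.

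Suppose $O$ is not intact. The maximal $B\in\mathcal F_t$ with $|B\setminus O|>\eta^3|B|$, together with the remaining singletons, form a refinement of $\mathcal P^*$. The impurity of $O$ in this refinement is at least $\eta^3/2$, so $\pi_O(\mathcal P^*)\ge\eta^3/2$. By Lemma 4.1, the number $k'$ of optimal clusters that are not intact satisfies
$$k'\le\min\{k,\,4\Lambda\eta^{-3}G^*/T\}\le4\Lambda\eta^{-3}n.$$

Anchors of distinct intact clusters lie in distinct cells of $\mathcal P_t$, since $\eta^3<1/2$. The number of cells containing an anchor therefore starts at $k$ and stays at least $k-k'$. Each merge with no free child lowers this number by one. This proves (c).

**Intact clusters.** Let $x\in O$ be pure, and let $x\in B\in\mathcal F_t$. Split $B$ into $B\cap O$ and $B\setminus O$. Hölder's inequality on the second part, followed by (6), gives
$$\|\tau(B)-c(x)\|\le\mathcal Mu(x)+\eta\big(2\mathcal MZ(x)+u(x)\big).$$
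Thus $Y(x)\le2\mathcal Mu(x)+2\eta\mathcal MZ(x)$. For intact $O$, it follows that
$$|O|D_O^2\le8\sum_{x\in O}\big(\mathcal Mu(x)+\eta\mathcal MZ(x)\big)^2.\tag{7}$$

**Other clusters.** Suppose $O$ is not intact, and put $D=(\operatorname{avg}_OY^2)^{1/2}\ge D_O$. Then
$$\sum_{x\in O}\min\{D_O,r^*(x)\}^2\le2\eta^2\sum_{x\in O}Y(x)^2+C(\eta)\,t.\tag{8}$$
This is trivial if $D=0$. Otherwise, split the points into three groups.

- Those with $r^*<\eta D$ contribute at most $\eta^2|O|D^2$.
- Those with $Y>D/\eta$ number at most $\eta^2|O|$, so they also contribute at most $\eta^2|O|D^2$.
- The rest number at most $C(\eta)t/D^2$, by Lemma A.2 with $z=\tau(O)$, $R=\eta D$ and $L=\eta^{-2}$. Each contributes at most $D^2$.

**Definition of $\ell$.** There are $\delta>0$ and $C_\kappa\ge1$ such that
$$\mathsf B_f(y,y')\le\kappa\,\mathsf B_f(x,y)+C_\kappa\|x-y'\|^2\tag{9}$$
whenever $x,y,y'\in K$ and $y,y'$ are within $\delta$ of $x$. Indeed, let $Q$ be the quadratic form of $\nabla^2f(x)/2$. By uniform continuity of the Hessian, for small $\delta$ all divergences in this neighborhood are within a factor $\kappa^{1/3}$ of the corresponding values of $Q$. It remains to use $Q(y-y')\le\kappa^{1/3}Q(y-x)+C(\kappa)Q(x-y')$.

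For $x\in O$, define
$$\ell(x)^2:=C_\kappa\big(u(x)+\min\{D_O,r^*(x)\}\big)^2+\Lambda\operatorname{diam}(K)^2\,\mathbf 1[r^*(x)\ge\delta].$$
All means lie in $K$, so Lemma A.2 bounds the sum of the last term by $C(\kappa)t$. Combining this with (3) and (6)–(8) gives
$$\|\ell\|_X^2\le C(\kappa)\big(\mathrm{OPT}+\eta^2S(t)\big)+C(\kappa,\eta)(k'+1)t.$$
Since $n\ge1$, a sufficiently small $\eta$ gives (b).

**Proof of (a).** Let $B$ be free and $x\in B\cap O$. In the partition $\mathcal P(B)$ from the proof of Lemma A.1, let $A$ be the cell containing the anchor of $O$. Then $A\ne B$, so $t_B\le\Delta(B,A)$. By (1) and the definition of $D_O$,
$$r_B^2\le\mathsf B_f(\tau(B),\tau(A))\le\Lambda\operatorname{diam}(K)^2,\qquad\|x-\tau(A)\|\le u(x)+D_O.$$

If $r_B\ge\delta$ or $D_O>r^*(x)$, then $r_B\le\ell(x)$, and (a) holds. Otherwise,
$$r_B<\delta\qquad\text{and}\qquad\ell(x)^2\ge C_\kappa\|x-\tau(A)\|^2.$$
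If either $\tau(A)$ or $\tau(B)$ is farther than $\delta$ from $x$, the right side of (a) exceeds $\delta^2$. If neither is, apply (9) with $y=\tau(B)$ and $y'=\tau(A)$. □

## C. Proofs for Section 5

*Proof of Lemma 5.2.* For the first claim, assume $r:=r_B>0$. Put
$$D(y):=\mathsf B_f(y,\tau(B)),\qquad g(y):=\min\{D(y),r^2\}.$$
Wherever $D(y)\le r^2$, one has $\|\nabla D(y)\|\le2\Lambda\|y-\tau(B)\|\le2\Lambda r$. Hence $g$ is $2\Lambda r$-Lipschitz on $K$.

For a merge $e\subseteq B$ with children $A_1,A_2$, define
$$J_e:=|A_1|g(\tau(A_1))+|A_2|g(\tau(A_2))-|A_1\cup A_2|\,g(\tau(A_1\cup A_2)).$$
Since $g(\tau(B))=0$, these terms telescope to $\sum_{x\in B}g(x)$.

If $D(\tau(A_1\cup A_2))\ge r^2$, then $J_e\le0$. Otherwise, replacing $g$ by $D$ can only increase $J_e$, and turns it into $\Delta_e$ because $D-f$ is affine. In both cases, $J_e\le\Delta_e$. The Lipschitz bound and (2) also give
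$$J_e\le4\Lambda r\,\frac{|A_1||A_2|}{|A_1|+|A_2|}\,\|\tau(A_1)-\tau(A_2)\|\le4\Lambda r\,w_er_e.$$
Together these imply $J_e\le w_er_e\min\{r_e,4\Lambda r\}\le(4\Lambda r)^{2-p}v_e$. Therefore
$$\sum_{x\in B}g(x)\le(4\Lambda r)^{2-p}v(B).$$

By Proposition 4.4(a), each $x\in B$ satisfies
$$r^2\le\kappa g(x)+\min\{\ell(x),r\}^2\le\kappa g(x)+r^{2-p}\ell(x)^p.$$
Summing over $B$ and dividing by $r^{2-p}$ gives $|B|r^p\le\kappa'V(B)$.

For the second claim, let $e$ join $B_1$ and $B_2$. Write $V_i=V(B_i)$, and assume $V_1\ge V_2$. The first claim gives
$$v_e=w_e^{1-p/2}\Delta_e^{p/2}\le|B_2|^{1-p/2}\Delta_e^{p/2}=|B_2|r_{B_2}^p\le\kappa'V_2.$$
Thus $V(B)\le V_1+(1+\kappa')V_2$, which suffices if $V_2=0$.

Otherwise, note that $y\mapsto(y+1)^{1/\beta}-y^{1/\beta}$ is increasing and equals $1+\kappa'$ at $y=1$. Evaluating it at $y=(V_1/V_2)^\beta$ gives
$$V_1+(1+\kappa')V_2\le\big(V_1^\beta+V_2^\beta\big)^{1/\beta}.\qquad\square$$

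*Proof of Lemma 5.4.* If a merge has exactly one free child $B$, then $B$ is a maximal free cluster. Such clusters are disjoint, and the merge costs $|B|r_B^2\le\sum_{x\in B}H(x)^2$. These merges contribute at most $\|H\|_X^2$.

Now consider only merges with two free children. Fix $R>0$. The clusters $A$ that are maximal among free clusters of radius greater than $R$ are disjoint, and $H>R$ on each.

If $r_e>R$, the smaller child of $e$ is contained in one such $A$. Either $e\subseteq A$, or that child equals $A$ and $v_e=|A|r_A^p$. Hence
$$\sum_{e:\,r_e>R}v_e\le\sum_A\big(v(A)+|A|r_A^p\big)\le2\sum_{x:\,H(x)>R}H(x)^p.$$
Integrate against $(2-p)R^{1-p}\,dR$ on $(0,\infty)$. The left side becomes $\sum_ev_er_e^{2-p}=\sum_e\Delta_e$, and the right side becomes $2\|H\|_X^2$. □

*Proof of Proposition 5.5.* Since $d/(d+2)\le3/5<\log_32$, one can choose $p<q<2$ close to $2$, $\kappa>1$ close to $1$, and $\gamma$ such that
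$$\frac qp\cdot\frac d{d+q}<\gamma<\beta.$$
Apply Proposition 4.4 with this $\kappa$ and an $\epsilon$ to be fixed last.

Let $A$ be free. Let $I$ consist of its $N-1$ merges of largest weight, or of all its merges if there are fewer. For $B\in\mathcal F_t$ with $B\subseteq A$, put
$$N_B:=1+|\{e\in I:e\subseteq B\}|,\qquad E_B:=\sum_{x\in B}\ell(x)^p+\sum_{e\subseteq B,\ e\notin I}v_e.$$
Induction shows that $V(B)\le N_B^{1/\beta-1}E_B$. Singletons give equality. If $B$ is created by a merge outside $I$, add the bounds for its children and the weight of that merge. If it is created by a merge in $I$, then $N_B$ and $E_B$ are the sums of the values at the children $B_1,B_2$. Lemma 5.2 and Hölder's inequality then give
$$V(B)^\beta\le\sum_{i=1}^2N_{B_i}^{1-\beta}E_{B_i}^\beta\le N_B^{1-\beta}E_B^\beta.$$

Take $B=A$ and apply Lemma 5.3. For every $x\in A$,
$$\frac{V(A)}{|A|}\le N^{1/\beta-1}\big(\mathcal M_q\ell(x)\big)^p+CN^{1/\beta-1/\gamma}\big(\mathcal M_qZ(x)\big)^p.$$
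Define $H(x)^p$ as $\kappa'$ times the right side. By Lemma 5.2, $H$ satisfies the hypotheses of Lemma 5.4.

Because $\gamma<\beta$, the coefficient of the second term tends to zero as $N$ grows. By (3), a large constant $N$ gives
$$3\|H\|_X^2\le\tfrac14S(t)+C_1\|\ell\|_X^2,$$
where $N$ and $C_1$ do not depend on $\epsilon$. Take $\epsilon=1/(4C_1)$. Lemma 5.4 and Proposition 4.4(b),(c) yield $S(t)\le\frac12S(t)+C(\mathrm{OPT}+nt)$. □

*Proof of Proposition 5.6.* Choose $1\le p<q<2$ close enough together that Lemma 5.3 applies with some $\gamma<1$. Apply Proposition 4.4 with $\kappa=2$ and an $\epsilon$ to be fixed last. Let $\rho(x)$ be the largest radius of a free cluster containing $x$, or zero if there is none.

**Reduction to radii.** Each merge inside a free cluster $A$ has weight at most $\sum_{y\in A}\rho(y)^p$. By Lemma 5.3, the hypotheses of Lemma 5.4 therefore hold for
$$H^p=N(\mathcal M_q\rho)^p+CN^{1-1/\gamma}(\mathcal M_qZ)^p.$$
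Fewer than $k$ merges have no free child. Taking $N$ large and using (3) gives
$$S(t)\le\tfrac14S(t)+C_1\|\rho\|_X^2+kt,\tag{10}$$
with $C_1$ independent of $\epsilon$.

Put $\omega=1/(9\sqrt\Lambda)$, and let $L\ge1$. Call $x$ *critical* if
$$\rho(x)>0,\qquad\mathcal M_qZ(x)\le L\rho(x),\qquad\mathcal M_q(u+\ell)(x)\le\omega\rho(x).$$
By (3), the sum of $\rho^2$ over the other points is at most
$$C_2\big(L^{-2}S(t)+\mathrm{OPT}+\|\ell\|_X^2\big),\tag{11}$$
with $C_2$ independent of $L$ and $\epsilon$. The next two steps bound the sum over critical points by $C(L)kt$.

**A second optimal center.** Let $x$ be critical, and choose a free $B\ni x$ with $r_B=R:=\rho(x)$. Proposition 4.4(a) gives $R\le\sqrt{2\Lambda}\,\|y-\tau(B)\|+\ell(y)$ for all $y\in B$. Also, $\operatorname{avg}_B\|y-\tau(B)\|\le2\operatorname{avg}_B\|y-c(x)\|$. Hence
$$R\le3\sqrt\Lambda\,\operatorname{avg}_{y\in B}\big(\|c(y)-c(x)\|+u(y)+\ell(y)\big),$$
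and criticality implies
$$\operatorname{avg}_{y\in B}\|c(y)-c(x)\|\ge2\omega R.$$
On the other hand, (6) gives
$$\big(\operatorname{avg}_{y\in B}\|c(y)-c(x)\|^q\big)^{1/q}\le4LR.$$

Choose $L'$ with $(4L)^q(L')^{1-q}<\omega$. Distances above $L'R$ contribute less than $\omega R$ to the first of these two averages, and distances below $\omega R$ contribute at most $\omega R$. Some $y\in B$ must therefore satisfy
$$\omega R\le\|c(y)-c(x)\|\le L'R.\tag{12}$$
Inequality (6) also gives $Y(x)\le3LR$.

**Counting locations and scales.** For $i\in\mathbb Z$, choose a maximal set $\mathcal N_i$ of optimal centers with pairwise distances greater than $2^i$. Construct these from large scales downward, so that $\mathcal N_{i+1}\subseteq\mathcal N_i$. Every optimal center is within $2^i$ of $\mathcal N_i$.

For $x$ and $y$ as above, choose $i$ with $2^{i+1}<\omega R\le2^{i+2}$. Take points of $\mathcal N_i$ within $2^i$ of $c(x)$ and of $c(y)$. By (12), they are distinct and at distance at most $2^{i+J}$, where the positive integer $J$ depends only on $L'$ and $\omega$. At least one of them, say $z$, is outside $\mathcal N_{i+J}$. Assign $x$ to the pair $(i,z)$.

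Each center belongs to $\mathcal N_i\setminus\mathcal N_{i+J}$ for at most $J$ values of $i$, so at most $Jk$ pairs are used. If $x$ is assigned to $(i,z)$, then $r^*(x)\ge2^i$ and $\rho(x)\le2^{i+2}/\omega$. Moreover, every cluster of $\mathcal F_t$ containing $x$ has its mean within $C(L)2^i$ of $z$. By Lemma A.2, each pair accounts for at most $C(L)t$ of $\|\rho\|_X^2$.

Finally, choose $L$ and $\epsilon$ with $C_1C_2(L^{-2}+\epsilon)\le1/2$. Combining (10), (11), Proposition 4.4(b) and $n\le k$ gives $S(t)\le\frac34S(t)+C(\mathrm{OPT}+kt)$. □

*Proof of Proposition 5.7.* Take $p=2$, and choose $\kappa>1$ so that $\beta=1/\log_2(2+\kappa)$ satisfies $1-\beta<b$. Apply Proposition 4.4 at threshold $t$. The constants $M$, $\epsilon$ and $M'$ will be fixed in that order.

Put $s=t/M$. By Lemma 4.1 and Proposition 4.4(c), $\mathcal P_s$ has at most $2\Lambda G(s)/s+Cn$ free cells. Since $V(B)=\phi(B)+\sum_{x\in B}\ell(x)^2$ and $V^\beta\le s^\beta+s^{\beta-1}V$,
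$$\Sigma:=\sum_{B\in\mathcal P_s\text{ free}}V(B)^\beta\le s^{\beta-1}\big(3\Lambda G(s)+\|\ell\|_X^2+Cns\big).$$

For $y>0$, let $\mathcal H$ be the forest of free clusters that are unions of cells of $\mathcal P_s$ and satisfy $V>y/\kappa$. Its leaves are disjoint, so by Lemma 5.2 there are at most $(\kappa/y)^\beta\Sigma$ of them.

Consider a merge between $\mathcal P_s$ and $\mathcal P_t$ that costs more than $y$ and has a free child. By Lemma 5.2, each of its free children belongs to $\mathcal H$. The merge therefore either creates a node of $\mathcal H$ with two children in $\mathcal H$, or consumes a root of $\mathcal H$. The number of two-child nodes plus the number of roots equals the number of leaves. So there are at most $(\kappa/y)^\beta\Sigma$ such merges.

Integrate over $0<y<t$, and add the cost of the merges with no free child. This gives
$$G(t)\le G(s)+\frac{\kappa^\beta}{1-\beta}\,t^{1-\beta}\Sigma+Cnt\le C_0M^{1-\beta}\big(G(s)+\|\ell\|_X^2\big)+Cnt,$$
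where $C_0$ depends only on $\kappa$ and $\Lambda$.

Choose $M>1$ with $2C_0M^{1-\beta}\le M^b$, and then $\epsilon$ with $C_0M^{1-\beta}\epsilon\le1/4$. Proposition 4.4(b) yields
$$G(t)\le\tfrac12M^bG(t/M)+\tfrac14G(t)+C(\mathrm{OPT}+nt).$$
For a sufficiently large constant $M'$, Lemma 4.3 gives $Cnt\le G(t)/4$ whenever $t\le T/M'$. Rearranging completes the proof. □

## D. Proofs for Section 6

*Proof of Proposition 6.2.* Put $\eta=(1-2z)/(1-z)$, so that $\eta\ge1/2>z$. If $|a_r|\le|a_0|$ for all $r\ge0$, summing a geometric series gives
$$\Big|\sum_{r\ge0}a_r\lambda^{l-rd}\Big|\ge\eta\,|a_0|\,\lambda^l.\tag{13}$$
A block of level $i$ has mean $\sum_{i<l\le h}\sigma_l\lambda^l\mathbf e_l$.

**Two blocks.** Siblings of level $i$ have means at distance $2\lambda^{i+1}$, so their merge costs $s_i$.

For two other distinct blocks of level $i$, let $l\ge i+2$ be the largest index at which their signs differ. If $l\le i+d$, their means differ by exactly $2\lambda^l$ in coordinate $\mathbf e_l$. Otherwise, (13) shows that they differ there by at least $2\eta\lambda^{i+1}/z$. Both quantities exceed $2\lambda^{i+1}$, so the merge costs more than $s_i$.

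To handle blocks of level $i+1$ formed during the round, use the Lance–Williams identity for Ward's cost:
$$\Delta_{\rm w}(A\cup B,D)=\frac{(|A|+|D|)\Delta_{\rm w}(A,D)+(|B|+|D|)\Delta_{\rm w}(B,D)-|D|\Delta_{\rm w}(A,B)}{|A|+|B|+|D|}.$$
If $\Delta_{\rm w}(A,B)=s_i$ and the other two costs on the right exceed $s_i$, so does the left side. Thus, throughout round $i$, every pair of blocks other than a sibling pair of level $i$ costs more than $s_i$.

**A block and a heavy site.** Let $B$ be a block of level $i\le h$, and let $y_{\sigma'}$ be any heavy site. In $y_{\sigma'}-\tau(B)$, the coefficient of $\lambda^l\mathbf e_l$ lies in $\{0,\pm2\}$ for $l>i$, and in $\{\pm1\}$ for $l\le i$.

In each residue class modulo $d$, the leading nonzero coefficient therefore has the largest magnitude. Its index is at least the member of that class in $(i-d,i]$. Applying (13) in each coordinate, and then (4), gives
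$$\|y_{\sigma'}-\tau(B)\|^2\ge\eta^2\sum_{l=i-d+1}^i\lambda^{2l}=\frac{\eta^2(1-z^2)}{\lambda^2-1}\,\lambda^{2i+2}>2\lambda^{2i+2}.$$
As $N\to\infty$, the cost of joining $B$ to the collected site tends to $2^i\|y_{\sigma'}-\tau(B)\|^2>s_i$. For large $N$, all of these finitely many costs exceed the corresponding $s_i$. Since $s_{i+1}>s_i$, this covers both block levels present in round $i$.

**Two heavy sites.** The estimates at level zero show that the $2^{h+1}$ locations are distinct. Hence the first merges, which cost zero, collect the points at each heavy site. The cost of joining two collected sites tends to infinity with $N$. Induction over the merges now proves the proposition. □

*Proof of Theorem 2.2, part 3.* Set $\lambda^2=2^a$. If $0<a<\log_2(3/2)$, then $2(\lambda^2-1)<1$ and $z\to0$ as $d\to\infty$. Thus (4) holds for all large $d$.

If $\lambda^2=4/3$ and $d\ge14$, then $z\le(3/4)^7<0.134$, and
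$$\frac{(1+z)(1-2z)^2}{1-z}\ge(1-4z^2)(1-2z)>0.679>\frac23.$$
So (4) holds in this case too.

First consider Ward's method, with $k=2^h$. Grouping each light point with its own heavy site shows that
$$0<\mathrm{OPT}_k\le k\,\Big\|\sum_{l\le0}\lambda^l\mathbf e_l\Big\|^2.$$
Positivity holds because there are $2k$ distinct locations.

For $1\le i\le h$, round $i-1$ costs $k\lambda^{2i}=k2^{ia}$ and leaves $k+k2^{-i}$ clusters. Given $k\le j\le3k/2$, take the largest $i\in\{1,\dots,h\}$ with $j-k\le k2^{-i}$. Then $\phi(\mathcal A_j)\ge k2^{ia}$, and
$$2^i\ge\frac k{2(j-k+1)}\ge\frac j{3(j-k+1)}.$$
This proves the bound for Ward's method.

For an admissible $f$, choose an interior point $y_0$ of $K$ and a matrix $Q$ with $Q^\top\nabla^2f(y_0)Q=2I$. Map the data by $y\mapsto y_0+\delta Qy$. As $\delta\to0$, each of the finitely many cluster costs and merge costs, divided by $\delta^2$, tends to its Ward value.

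For small $\delta$, the data lie in $K$, coincident points still merge first, and every strict comparison in Proposition 6.2 persists. The algorithm therefore performs the same rounds, possibly in a different order within each round. The lower bound follows after halving $c_0$. □
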